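\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{AS.}

\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
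\newcommand{\diag}{\operatorname{diag}}

\title{A Strong Law of Large Numbers for Hessian-Action BFGS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The BFGS update fits the latest curvature pair exactly. It is therefore regarded as a process that overwrites noisy curvature information and cannot average it. We show that the unmodified update can average. Our starting point is the Hessian-action update of the K-BFGS method of Goldfarb, Ren and Bahamou, applied to a single mini-batch. The bias coordinate of a layer gives this update a hidden monotone quantity. As a result, the BFGS matrix collapses to rank one, while its weight block, multiplied by $\sqrt{k}$, converges almost surely to a deterministic matrix at the rate $k^{-1/2+o(1)}$. Adding one artificial bias coordinate makes the same mechanism available for any problem. This yields a full-memory stochastic BFGS method for strongly convex losses that uses one sample and two gradients per iteration, has no step-size schedule, skipping or iterate averaging, recovers the exact Hessian, and attains the optimal asymptotic covariance. For K-BFGS, we identify the limiting preconditioner, find the sharp step-size condition for convergence of the method with this update, and determine the roles of the moving average and the damping term in the published implementations.
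\end{abstract}

\section{Introduction}

This paper asks whether BFGS updating can learn a Hessian from mini-batches of a fixed size. Given a positive definite matrix $B=H^{-1}$ and a pair $(\vs,\vy)$ with $\vs^\top\vy>0$, the update is
\begin{equation}\label{eq:bfgs}
B^+=B-\frac{B\vs\vs^\top B}{\vs^\top B\vs}+\rho\,\vy\vy^\top,
\qquad
H^+=(I-\rho\,\vs\vy^\top)H(I-\rho\,\vy\vs^\top)+\rho\,\vs\vs^\top,
\end{equation}
where $\rho=1/\vs^\top\vy$. In stochastic optimization $\vy_k=A_k\vs_k$ for a sampled Hessian $A_k$, and the object of interest is its mean $\bar A$. Since $B_{k+1}\vs_k=A_k\vs_k$, the matrices $B_k$ can converge to $\bar A$ only if the sampling error along $\vs_k$ vanishes. In the words of Byrd, Hansen, Nocedal and Singer \cite{byrd2016}, ``quasi-Newton updating is inherently an overwriting process rather than an averaging process.''

This is a basic difficulty. The usual theoretical argument for stochastic quasi-Newton (QN) methods is that a preconditioner which converges to the inverse Hessian removes the condition number from the asymptotic error \cite{bottou2018,byrd2016}. To our knowledge, no method based on \eqref{eq:bfgs} has been shown to produce such a preconditioner from a stream of samples with a fixed batch size.

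The way around the difficulty comes from K-BFGS \cite{goldfarb2020}, a Kronecker-factored method for training deep neural networks (DNNs). To avoid the matrix inversions of KFAC \cite{martens2015}, it approximates the inverse second-moment matrix of a layer's inputs by ``Hessian-action'' BFGS. The direction is $\vs=H\vu$, where $\vu$ is the mean input, whose last coordinate is the constant $1$ that multiplies the bias. This vector is also the last column of the mini-batch second-moment matrix. We show that this coincidence confines the overwriting to one coordinate and turns the update into an average on all the others.

\textbf{Literature Review on Learning Curvature from Noisy Pairs.}
Online BFGS was introduced in \cite{schraudolph2007}. The standard convergence proofs for stochastic QN methods bound the eigenvalues of $H_k$ through regularization \cite{mokhtari2014} or limited memory \cite{mokhtari2015,byrd2016,gower2016,wang2017}, and do not identify a limit. Self-correction was brought to this setting in \cite{curtis2016}. Randomized BFGS updates converge to the inverse of a fixed matrix when its products with vectors are exact \cite{gower2017,kovalev2020}. For noisy pairs, several authors replace the secant equation by a penalty or a likelihood, and so change the update \cite{li2018,irwin2023,berglund2024,carlon2025,ko2026}.

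The optimal asymptotic covariance is attained by methods that average explicitly, either the iterates \cite{polyak1992} or estimates of the Hessian or its inverse \cite{ruppert1985,spall2000,leluc2023,godichon2024,godichon2026}. The closest of these to our work is \cite{godichon2024}. It estimates the inverse Hessian from random Hessian-vector products by a truncated and projected Robbins--Monro recursion, whose random term resembles the linearization \eqref{eq:Lk} below.

Hessian-action BFGS is justified in \cite{goldfarb2020} by its agreement with the Sherman--Morrison formula for a rank-one change. The convergence theorem there replaces it by exact inversion. The version that uses only the current mini-batch is due to Ren, Bahamou and Goldfarb \cite{ren2021}. We know of no analysis of the long-run behavior of either version. Our potential functions are adapted from the trace and log-determinant function of Byrd and Nocedal \cite{byrd1989}.

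\textbf{Our Contributions.}
\begin{enumerate}
\item An exact monotonicity identity for Hessian-action BFGS with a bias coordinate, valid for all data (Theorem \ref{thm:mono}).
\item A strong law of large numbers, with a rate, for the resulting BFGS matrices. It holds from every initial matrix, and the noise need not be small (Theorem \ref{thm:main}).
\item An asymptotically efficient stochastic BFGS method with batch size one (Theorem \ref{thm:eff}).
\item The limiting K-BFGS preconditioner, a sharp step-size condition for K-BFGS without matrix inversion, and error bounds for the two published forms of the Hessian-action update (Section \ref{sec:kbfgs}).
\end{enumerate}

\section{Hessian-action BFGS with a Bias Coordinate}\label{sec:update}

\textbf{The Bordered Update.}
Let $\ve$ be the last coordinate vector of $\R^{d+1}$, and let $J\in\R^{(d+1)\times d}$ consist of the first $d$ columns of the identity. Given $\xi\in\R^d$ and a $d\times d$ matrix $S\succeq0$, set
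\begin{equation}\label{eq:pair}
\vu=(\xi,1),\qquad \tilde S=JSJ^\top,\qquad A=\vu\vu^\top+\tilde S,\qquad \vs=H\vu,\qquad \vy=A\vs .
\end{equation}
We call \eqref{eq:bfgs} with this pair the \emph{bordered update}. It is always defined, because $\vs^\top\vy\ge(\vu^\top H\vu)^2>0$. There are two main examples.

\emph{Mini-batches.} Let $\vx_1,\dots,\vx_m$ be the inputs to a layer, let $\va_i=(\vx_i,1)$, and for $\lambda\ge0$ take
\begin{equation}\label{eq:batch}
\xi=\frac1m\sum_i\vx_i,\qquad S=\frac1m\sum_i\vx_i\vx_i^\top-\xi\xi^\top+\lambda I .
\end{equation}
Then $\vu=\frac1m\sum_i\va_i$ and $A=\frac1m\sum_i\va_i\va_i^\top+\lambda JJ^\top$. This is the update of \cite{ren2021}, except that the damping term $\lambda$ is not applied to the bias coordinate. The published versions are treated in Theorem \ref{thm:impl}.

\emph{Gaussian borders.} Let $S$ be any random positive semidefinite matrix, and draw $\xi\sim N(0,\mu I)$ for some $\mu>0$. One update then costs one product of $S$ with a vector and $O(d^2)$ further operations.

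\textbf{A Monotone Quantity.}
Write
\[
q=\vu^\top H\vu,\qquad t=\vs^\top\tilde S\vs/q^2,\qquad \omega(x)=x-1-\log x\ge0 .
\]

\begin{theorem}\label{thm:mono}
Let $\Phi(B)=\log\det B-\ve^\top B\ve$. Every bordered update satisfies
\begin{equation}\label{eq:delta}
\Phi(B^+)-\Phi(B)=\delta:=\log(1+t)+\frac{t}{1+t}+\omega(1/q)\ \ge\ 0 .
\end{equation}
\end{theorem}

\begin{proof}
We have $B\vs=\vu$, $\vs^\top B\vs=q$, $\vs^\top\vy=q^2(1+t)$ and $\ve^\top\vy=q$. The determinant formula $\det B^+=\det B\cdot\vs^\top\vy/\vs^\top B\vs$ shows that $\log\det B$ increases by $\log q+\log(1+t)$. By \eqref{eq:bfgs}, $\ve^\top B\ve$ increases by $1/(1+t)-1/q$. Subtracting gives \eqref{eq:delta}.
\end{proof}

The increment $\delta$ vanishes only if $q=1$ and $\tilde S\vs=0$. With nondegenerate noise, the only matrix that meets these conditions for all samples is the singular matrix $H=\ve\ve^\top$. We will see that $H_k$ tends to this matrix, and that the curvature information is contained in the way it does so.

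\textbf{Block Notation.}
We use
\[
X=H-\ve\ve^\top,\quad P=J^\top HJ,\quad \vh=J^\top H\ve,\quad M=P^{-1},\quad b=\ve^\top B\ve,\quad \vz=J^\top B\ve ,
\]
and call $P$ the \emph{weight block}. Block inversion and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:block}
J^\top BJ=M+\frac{\vz\vz^\top}{b},\quad \vh=-\frac{P\vz}{b},\quad \ve^\top H\ve=\frac1b+\vh^\top M\vh,\quad \det B=b\det M,\quad q\ge\frac1b .
\end{equation}

\section{Convergence Analysis}\label{sec:conv}

Start from any $H_1\succ0$, and let $H_{k+1}$ be the bordered update of $H_k$ with data $(\xi_k,S_k)$. We fix a filtration $(\cF_k)$ such that $H_k$ is $\cF_k$-measurable and $(\xi_k,S_k)$ is $\cF_{k+1}$-measurable, and write $\E_k=\E[\,\cdot\mid\cF_k]$. The data may depend on the past, and $S_k$ may depend on $\xi_k$. The notation $x_k=O_*(y_k)$ means that, almost surely, $\|x_k\|=O(k^\epsilon y_k)$ for every $\epsilon>0$.

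Equip the symmetric matrices with the inner product $\langle X,Y\rangle=\tr(XY)$. The linearization of the update at $H=\ve\ve^\top$ is the self-adjoint operator
\begin{equation}\label{eq:Lk}
\cL_kX=(\vu_k^\top X\vu_k)\,\vu_k\vu_k^\top+\vu_k\vu_k^\top X\tilde S_k+\tilde S_kX\vu_k\vu_k^\top .
\end{equation}
Its quadratic form is $\langle X,\cL_kX\rangle=(\vu_k^\top X\vu_k)^2+2\,\vu_k^\top X\tilde S_kX\vu_k$. Put $\bar\cL_k=\E_k\cL_k$ and $R_k=\|\vu_k\|^2+\|S_k\|$. The proofs for this section are in Appendix \ref{app:main}.

\begin{assumption}\label{as:mom}
For every $p\ge1$ there is a constant $C_p$ such that $\E_kR_k^p\le C_p$ for all $k$.
\end{assumption}

\begin{assumption}\label{as:nd}
There is a constant $\kappa>0$ such that $\langle X,\bar\cL_kX\rangle\ge\kappa\|X\|_F^2$ for all $k$ and all symmetric $X$.
\end{assumption}

\begin{assumption}\label{as:lim}
There are a deterministic operator $\cL$ and a constant $\tau\in(0,\frac12]$ such that $\bar\cL_k=\cL+O_*(k^{-\tau})$.
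\end{assumption}

For i.i.d.\ data, AS.\ref{as:lim} holds with $\tau=\frac12$. The first lemma shows that AS.\ref{as:nd} does not require large batches.

\begin{lemma}\label{lem:nd}
Under AS.\ref{as:mom}, AS.\ref{as:nd} holds in each of the following cases.
\begin{itemize}
\item[(a)] The data are given by \eqref{eq:batch} with $m\ge2$. Given $\cF_k$, the inputs are i.i.d., with uniformly bounded mean and uniformly positive definite covariance.
\item[(b)] Given $\cF_k$, the vector $\xi_k$ has law $N(0,\mu I)$.
\end{itemize}
\end{lemma}

The next lemma gives the size of $H_k$. It needs no stationarity, so it applies to hidden layers during training.

\begin{lemma}\label{lem:order}
Under AS.\ref{as:mom} and AS.\ref{as:nd}, there are deterministic constants $\underline\kappa,\bar\kappa>0$ such that, almost surely, for all large $k$,
\[
\frac{\underline\kappa}{\sqrt k}I\preceq P_k\preceq\frac{\bar\kappa}{\sqrt k}I,\qquad
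\frac{\underline\kappa}{\sqrt k}I\preceq H_k\preceq\bar\kappa I,\qquad
\underline\kappa\le b_k\le\bar\kappa,\qquad \|\vh_k\|\le\bar\kappa k^{-1/4}.
\]
Moreover, $X_k=O_*(k^{-1/2}+\|\vh_k\|)$. In particular, $H_k\to\ve\ve^\top$.
\end{lemma}

\begin{lemma}\label{lem:border}
Under AS.\ref{as:mom}--\ref{as:lim}, $\vz_k=O_*(1)$ and $X_k=O_*(k^{-1/2})$.
\end{lemma}

To describe the limit, let $\cT$ be the Schur complement of $\cL$ on the weight block. This is the positive definite operator on symmetric $d\times d$ matrices defined by
\begin{equation}\label{eq:T}
\langle P,\cT P\rangle=\min\{\langle X,\cL X\rangle:\ X=X^\top,\ J^\top XJ=P\}.
\end{equation}
The function $\langle P,\cT P\rangle-\log\det P$ is strictly convex on $P\succ0$, and it tends to $+\infty$ at the boundary and at infinity. Its minimizer $P_*$ is therefore the unique positive definite solution of
\begin{equation}\label{eq:Pstar}
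2\,\cT P_*=P_*^{-1}.
\end{equation}

\begin{theorem}[Strong law]\label{thm:main}
Under AS.\ref{as:mom}--\ref{as:lim}, for every $H_1\succ0$,
\[
\sqrt k\,P_k=P_*+O_*(k^{-\tau}),\qquad \frac{B_k}{\sqrt k}=JP_*^{-1}J^\top+O_*(k^{-\tau}).
\]
\end{theorem}

With a Gaussian border, the limit depends on the law of $S_k$ only through its mean.

\begin{corollary}\label{cor:gauss}
Let $S_k\succeq0$ be i.i.d., with mean $\bar S$ and all moments finite. Let $\xi_k\sim N(0,\mu I)$ be i.i.d.\ and independent of $(S_k)$. Then
\[
2\sqrt{\mu k}\,P_k=(\bar S+\mu I)^{-1/2}+O_*(k^{-1/2}).
\]
\end{corollary}

Thus formula \eqref{eq:bfgs} determines $\bar S$ with the same error exponent as the sample mean, although it sees each $S_k$ along one direction only. The matrices $S_k$ may have rank one. For $S_k=\vg_k\vg_k^\top$, the matrix $2\sqrt\mu P_k$ is asymptotic to the regularized full-matrix AdaGrad \cite{duchi2011} preconditioner $(\sum_{j\le k}\vg_j\vg_j^\top+k\mu I)^{-1/2}$.

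\section{An Asymptotically Efficient Stochastic BFGS Method}\label{sec:eff}

We now minimize $f(\theta)=\E F(\theta,\zeta)$ over $\R^d$, given i.i.d.\ samples $\zeta_k$. Let $\theta_*$ be the minimizer, $G=\nabla^2f(\theta_*)$, and $\Omega$ the covariance of $\nabla F(\theta_*,\zeta)$. Bounds on the sampled Hessians of the following kind are also assumed in \cite{byrd2016,mokhtari2015}.

\begin{assumption}\label{as:sc}
Each $F(\cdot,\zeta)$ has an $L_2$-Lipschitz Hessian with $\mu I\preceq\nabla^2F(\theta,\zeta)\preceq LI$, where $\mu>0$. Also, $\E\|\nabla F(\theta_*,\zeta)\|^2<\infty$.
\end{assumption}

Algorithm \ref{alg} applies the bordered update with $S_k$ equal to a sampled Hessian minus $\mu I$, accessed through a gradient difference. Corollary \ref{cor:gauss} suggests that $4\mu P_k^2\approx G^{-1}/k$, which is the ideal gain matrix, step size included. The only problem constant that the method uses is the lower bound $\mu$.

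\begin{algorithm}[ht]
\caption{Bordered stochastic BFGS}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\theta_1\in\R^d$, a $(d+1)\times(d+1)$ matrix $H_1\succ0$, and $\mu$
\FOR{$k=1,2,\dots$}
\STATE Draw $\zeta_k$ and, independently, $\xi_k\sim N(0,\mu I)$
\STATE $\vg_k=\nabla F(\theta_k,\zeta_k)$; \ $\vu_k=(\xi_k,1)$; \ $\vs_k=H_k\vu_k$
\STATE $\vy_k=(\vu_k^\top\vs_k)\vu_k+J\big(\nabla F(\theta_k+J^\top\vs_k,\zeta_k)-\vg_k-\mu J^\top\vs_k\big)$
\STATE $\theta_{k+1}=\theta_k-4\mu P_k(P_k\vg_k)$, where $P_k=J^\top H_kJ$
\STATE Compute $H_{k+1}$ from $H_k$ and $(\vs_k,\vy_k)$ by \eqref{eq:bfgs}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:eff}
Under AS.\ref{as:sc}, for every $\theta_1$ and $H_1\succ0$, Algorithm \ref{alg} satisfies $4\mu kP_k^2=G^{-1}+O_*(k^{-1/2})$ and
\begin{equation}\label{eq:bahadur}
\theta_{K+1}-\theta_*=-\frac1K\,G^{-1}\sum_{k=1}^K\nabla F(\theta_*,\zeta_k)+O_*(K^{-1}).
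\end{equation}
Consequently, $\sqrt K(\theta_K-\theta_*)$ converges in distribution to $N(0,G^{-1}\Omega G^{-1})$.
\end{theorem}

The proof is in Appendix \ref{app:eff}. The leading term of \eqref{eq:bahadur} is that of the exact minimizer of the empirical risk on the same $K$ samples. For a well-specified likelihood, the limiting covariance is the Cram\'er--Rao bound.

\section{Consequences for K-BFGS}\label{sec:kbfgs}

The results of this section are proved in Appendix \ref{app:kbfgs}.

\textbf{The Limiting Preconditioner.}
Let the inputs to a layer be i.i.d.\ copies of $\vx$, with covariance $\Sigma\succ0$. Write $\vx^\circ=\vx-\E\vx$, and let $\chi\ge2$ be such that
\[
\Var(\vx^{\circ\top}P\vx^\circ)\le\chi\tr(P\Sigma P\Sigma)\qquad\text{for all symmetric }P .
\]
This condition is invariant under invertible affine maps of $\vx$. For Gaussian inputs it holds with $\chi=2$.

\begin{corollary}\label{cor:batch}
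Suppose that $\vx$ has all moments finite, and use \eqref{eq:batch} with $m\ge2$. Then $\sqrt kP_k=P_*+O_*(k^{-1/2})$. Let
\[
P_0=\tfrac{\sqrt m}{2}\,\big(\Sigma(\Sigma+\lambda I)\big)^{-1/2}.
\]
If $\vx$ is Gaussian, then $P_*=P_0$. In general, $\frac1{\sqrt d}\|P_0^{-1/2}P_*P_0^{-1/2}-I\|_F\le4\chi/m$.
\end{corollary}

For $\lambda=0$ and Gaussian inputs, $P_k\sim\frac12\sqrt{m/k}\;\Sigma^{-1}$. The update then recovers the inverse covariance from batches of two points, in any dimension. It also imposes a learning-rate decay of $k^{-1/2}$ on the weights.

\textbf{Step Sizes.}
Consider the K-BFGS iteration
\begin{equation}\label{eq:kbfgs}
W_l\leftarrow W_l-\alpha_k\,H_g^l(k)\,\widehat{\nabla f}_l\,H_a^l(k)
\end{equation}
for each layer $l$, where the last column of $W_l$ is the bias. After the step, $H_a^l$ receives the bordered update \eqref{eq:batch} with $m\ge2$. Let $\theta_k$ collect all the $W_l$.

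\begin{assumption}\label{as:dnn}
The loss $f$ is bounded below and has a Lipschitz gradient. Given $\cF_k$, the mini-batch is i.i.d., and $\widehat{\nabla f}$ is unbiased with uniformly bounded variance. The inputs to each layer are uniformly bounded and have uniformly positive definite conditional covariance. The matrices $H_g^l(k)$ are symmetric and $\cF_k$-measurable, with eigenvalues in a fixed compact subset of $(0,\infty)$.
\end{assumption}

A damped L-BFGS update that keeps $H_g^l$ bounded in this way is given in \cite{ren2021}.

\begin{theorem}\label{thm:dnn}
Suppose that AS.\ref{as:dnn} holds, and that $\alpha_k>0$ is a deterministic nonincreasing sequence with $\sum\alpha_k^2<\infty$.
\begin{itemize}
\item[(a)] If $\sum\alpha_k/\sqrt k=\infty$, then $\liminf\|\nabla f(\theta_k)\|=0$ almost surely.
\item[(b)] If $\sum\alpha_k/\sqrt k<\infty$ and $\widehat{\nabla f}$ is bounded, then all parameters other than the biases travel a finite distance almost surely. For each such sequence there is a convex one-neuron problem on which $\inf_k\|\nabla f(\theta_k)\|>0$ with probability at least $0.99$.
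\end{itemize}
\end{theorem}

The schedules $\alpha_k\propto k^{-\gamma}$ with $\frac12<\gamma<1$, which are used with exact inversion in \cite[Theorem 2]{goldfarb2020}, all fall under (b).

\textbf{The Published Implementations.}
The updates in \cite{goldfarb2020,ren2021} damp the bias coordinate as well. They use $\vs_k=H_k\vu_k$ and $\vy_k=(\hat A_k+\lambda I)\vs_k$, where $\vu_k$ is the mean of the $\va_i$ in the $k$th batch and
\[
\hat A_k=\beta\hat A_{k-1}+(1-\beta)\frac1m\sum_i\va_i\va_i^\top,\qquad \hat A_0=\bar A:=\E\,\va\va^\top .
\]
The choice is $\beta=0.9$ in \cite{goldfarb2020} and $\beta=0$ in \cite{ren2021}. The intended value of $H_k$ is $U_0=(\bar A+\lambda I)^{-1}$. We measure the distance to a matrix $U$ by
\[
\mathcal E_K(U)=\frac1K\sum_{k=1}^K\E\min\{1,\|H_k-U\|_F^2\}.
\]

\begin{theorem}\label{thm:impl}
Let the inputs be i.i.d.\ and bounded, with covariance $\Sigma\succ0$, and let $\lambda>0$. There is a constant $C$, depending only on the law of $\vx$, on $\lambda$ and on $H_1$, with the following properties.
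\begin{itemize}
\item[(a)] For all $\beta\in[0,1)$, $m$ and $K$, we have $\mathcal E_K(U_0)\le C(1-\beta+m/K)$.
\item[(b)] If $\beta=0$ and $\E\vx=0$, then $\mathcal E_K(U_1)\le C(1/m+m/K)$, where
\[
U_1=\diag\Big(\frac{\lambda}{1+\lambda}(\Sigma+\lambda I)^{-1},\ \frac1{1+\lambda}\Big).
\]
\end{itemize}
\end{theorem}

Part (a) justifies the original update when $\beta$ is close to $1$, at every batch size. Part (b) shows that a large batch cannot replace the moving average: the weight block approaches $\lambda/(1+\lambda)$ times its intended value. This factor tends to zero with $\lambda$, in agreement with Lemma \ref{lem:order}.

\section{Conclusion}

One extra coordinate turns the BFGS formula into an averaging process. This gives a strong law for BFGS matrices under persistent noise and an asymptotically efficient stochastic BFGS method. It also explains what the Hessian-action update of K-BFGS computes. The results concern the pairs \eqref{eq:pair} and their K-BFGS variants, and make no claim about pairs formed from successive iterates. Apart from Theorem \ref{thm:impl}, the convergence results are asymptotic. We have not bounded the length of the initial phase or tested Algorithm \ref{alg} numerically.

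\appendix

\section{Convergence: Proofs of Lemmas 1--3, Theorem 2 and Corollary 1}\label{app:main}

Throughout the appendices, $c$ and $C$ are positive deterministic constants that may change from line to line. We use the Robbins--Siegmund theorem \cite{robbins1971} in the following form. If $V_k,a_k,a_k',a_k''\ge0$ are adapted, $\E_kV_{k+1}\le(1+a_k)V_k+a_k'-a_k''$, and $\sum(a_k+a_k')<\infty$ almost surely, then $V_k$ converges and $\sum a_k''<\infty$ almost surely. We also need a martingale estimate.

\begin{lemma}\label{lem:mart}
Let $\eta_k$ be $\cF_{k+1}$-measurable, with $\E_k\eta_k=0$ and $\E_k|\eta_k|^p\le C_p'\vartheta_k^p$ for every $p\ge2$. Suppose that $\vartheta_k$ is $\cF_k$-measurable and $\vartheta_k=O_*(k^{-a})$. Then, for deterministic weights $\pi_{k,K}$,
\[
\sum_{k<K}\pi_{k,K}\,\eta_k=O_*(\sigma_K),\qquad\text{where}\quad\sigma_K^2=\sum_{k<K}\pi_{k,K}^2k^{-2a}.
\]
\end{lemma}

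\begin{proof}
Fix $\epsilon>0$ and let $\eta_k'=\eta_k\mathbf 1\{\vartheta_k\le k^{\epsilon-a}\}$. By the inequalities of Burkholder \cite{hall1980} and Minkowski, the $L^p$ norm of $\sum_{k<K}\pi_{k,K}\eta_k'$ is at most $CK^\epsilon\sigma_K$. Take $p>2/\epsilon$. Markov's inequality and the Borel--Cantelli lemma bound this sum in absolute value by $K^{2\epsilon}\sigma_K$ for all large $K$. Finally, $\eta_k=\eta_k'$ for all but finitely many $k$, and $|\pi_{k,K}|\le k^a\sigma_K$, so the remaining terms contribute $O(\sigma_K)$.
\end{proof}

\textbf{Proof of Lemma \ref{lem:nd}:}
\begin{proof}
(a) Fix $X$ and put $Q=\langle X,\bar\cL_kX\rangle$. Since $\langle X,\cL_kX\rangle\ge\vu^\top XAX\vu\ge\frac1m\sum_i(\va_i^\top X\vu)^2$, we have $Q\ge\E_k(\va_1^\top X\vu)^2$. Given $\cF_k$ and $\va_1$, the variance of $\va_1^\top X\vu$ is at least $c\frac{m-1}{m^2}\|J^\top X\va_1\|^2$. The hypotheses imply $\E_k\va_1\va_1^\top\succeq cI$, so $Q\ge c\|XJ\|_F^2$. Next, $|\ve^\top X\ve|\le|\vu^\top X\vu|+CR_k\|XJ\|_F$. Squaring and taking $\E_k$ gives $(\ve^\top X\ve)^2\le CQ$. Hence $\|X\|_F^2\le2\|XJ\|_F^2+(\ve^\top X\ve)^2\le CQ$.

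(b) The form $\E_k(\vu^\top X\vu)^2$ does not depend on $k$. It is positive definite, because a nonzero polynomial in $\xi$ is nonzero almost everywhere.
\end{proof}

For the remaining proofs, put $\vw=\tilde S\vs/q$. Then $\vy=q(\vu+\vw)$ and $\|\vw\|^2\le\|S\|t$, and \eqref{eq:bfgs} reads
\begin{equation}\label{eq:dB}
B^+-B=\Big(\frac1{1+t}-\frac1q\Big)\vu\vu^\top+\frac{\vu\vw^\top+\vw\vu^\top+\vw\vw^\top}{1+t}.
\end{equation}
Since $\ve^\top\vu=1$ and $\tilde S\ve=0$, we also have
\begin{equation}\label{eq:inX}
q=1+\vu^\top X\vu,\qquad q\vw=\tilde SX\vu,\qquad q^2t=\vu^\top X\tilde SX\vu .
\end{equation}

\textbf{Proof of Lemma \ref{lem:order}:}
\begin{proof}
\emph{Step 1: a pathwise inequality.} For $0<x\le1$ we have $\omega(x)\ge(1-x)^2/2$, so $1-1/q\le\sqrt{2\delta}$. Also $t/(1+t)\le\min\{1,\delta\}$. Taking the trace in \eqref{eq:dB} gives
\[
\tr B^+-\tr B\le R\sqrt{2\delta}+2R\sqrt{t/(1+t)}\le4R\sqrt\delta .
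\]
Let $T_k=\tr B_k/\sqrt k$ and $N_k=M_k/\sqrt k$, and define $D_k=T_k-\Phi(B_k)+\frac d2\log k$. By \eqref{eq:block},
\begin{equation}\label{eq:Dsplit}
D_k=\big[\tr N_k-\log\det N_k\big]+\big[b_k-\log b_k\big]+\frac{b_k+\|\vz_k\|^2/b_k}{\sqrt k},
\end{equation}
and all three terms are positive. We have $k^{-1/2}-(k+1)^{-1/2}\ge\frac14k^{-3/2}$ and $4R\sqrt{\delta/k}\le\delta/2+8R^2/k$. Theorem \ref{thm:mono} therefore yields
\begin{equation}\label{eq:Dstep}
D_{k+1}-D_k\le\frac1k\Big(8R_k^2+\frac d2-\frac{T_k}4-\frac{k\delta_k}2\Big).
\end{equation}

\emph{Step 2: a lower bound on $\delta_k$.} Let $Y=\langle X_k,\cL_kX_k\rangle$, which equals $(q-1)^2+2q^2t$ by \eqref{eq:inX}. We claim that $\delta_k\ge\frac1{32}\min\{1,Y\}$. If $q\notin[\frac12,2]$, then $\omega(1/q)\ge\omega(\frac12)>\frac1{32}$. Otherwise $\omega(1/q)\ge(q-1)^2/32$, and the other two terms of \eqref{eq:delta} sum to at least $\min\{1,t\}\ge\min\{1,q^2t/4\}$. This proves the claim.

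Now $\E_kY\ge\kappa\|X_k\|_F^2$ and $Y\le R_k^2\|X_k\|_F^2$. The Paley--Zygmund inequality gives constants $c_1,p_0\in(0,1]$ such that
\begin{equation}\label{eq:small}
\Pr\big(\delta_k\ge c_1\min\{1,\|X_k\|_F^2\}\ \big|\ \cF_k\big)\ge p_0 .
\end{equation}

\emph{Step 3: $D_k$ is bounded.} Choose $\ell$ with $p_0\ell/4\ge8C_2+d/2+1$, and let
\[
Z_k=8R_k^2+\tfrac d2-\tfrac14\min\{T_k,\ell\}-\tfrac12\min\{k\delta_k,\ell\}.
\]
Then $D_{k+1}\le D_k+Z_k/k$ and $\E_kZ_k^2\le C$. For $k\ge\ell/c_1$, \eqref{eq:small} shows that $\E_kZ_k\le-1$ unless
\begin{equation}\label{eq:exc}
T_k<\ell\qquad\text{and}\qquad\|X_k\|_F^2<\ell/(c_1k).
\end{equation}
Suppose that \eqref{eq:exc} holds. Then $\|\sqrt kP_k\|^2\le\ell/c_1$, so $-\log\det N_k\le\frac d2\log(\ell/c_1)$. Moreover,
\[
|1/b_k-1|\le\|X_k\|_F+\|\vh_k\|^2\tr B_k\le C/\sqrt k
\]
by \eqref{eq:block}, so $b_k\in[\frac12,2]$ once $k$ exceeds a deterministic $k_0\ge\ell/c_1$. In that case
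\[
D_k=T_k-\log\det N_k+b_k-\log b_k\le\bar D:=\ell+\tfrac d2\log(\ell/c_1)+2 .
\]
Hence, for $k\ge k_0$, $D_k>\bar D$ implies $\E_kZ_k\le-1$. Put $V_k=(D_k-\bar D)_+$. Since $V_{k+1}^2\le(V_k+Z_k/k)^2$,
\[
\E_kV_{k+1}^2\le V_k^2-2V_k/k+C/k^2\qquad(k\ge k_0).
\]
By the Robbins--Siegmund theorem, $V_k$ converges and $\sum V_k/k<\infty$. So $V_k\to0$, and $D_k\le\bar D+1$ for all large $k$.

\emph{Step 4: conclusion.} By \eqref{eq:Dsplit}, for large $k$ the eigenvalues of $N_k$ and the number $b_k$ lie in a deterministic compact subset of $(0,\infty)$, and $\|\vz_k\|^2\le C\sqrt k$. By \eqref{eq:block}, $\|\vh_k\|\le Ck^{-1/4}$, $\tr B_k\le C\sqrt k$ and $\tr H_k\le C$. This proves the displayed bounds.

It remains to bound the corner entry of $X$. AS.\ref{as:mom} and the Borel--Cantelli lemma give $R_k=O_*(1)$. Since $J^\top\vs_k=P_k\xi_k+\vh_k=O_*(k^{-1/4})$ and $q_k\ge1/b_k$, we have $t_k=O_*(k^{-1/2})$ and $\xi_k':=\xi_k+J^\top\vw_k=O_*(1)$. The secant equation gives $\vy_k^\top H_{k+1}\vy_k=\vs_k^\top\vy_k$. Dividing by $q_k^2$ and using $\vy_k/q_k=(\xi_k',1)$, we obtain
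\[
\ve^\top X_{k+1}\ve=t_k-2\vh_{k+1}^\top\xi_k'-\xi_k'^\top P_{k+1}\xi_k'=O_*(k^{-1/2}+\|\vh_{k+1}\|).\qedhere
\]
\end{proof}

By Lemma \ref{lem:order}, $X_k=O_*(k^{-1/4})$. Substituting \eqref{eq:inX} into \eqref{eq:dB} and using $R_k=O_*(1)$, we find
\begin{equation}\label{eq:lin}
B_{k+1}-B_k=\cL_kX_k+O_*(\|X_k\|^2).
\end{equation}

\textbf{Proof of Lemma \ref{lem:border}:}
\begin{proof}
For symmetric $X$, we have $(\cL_kX)\ve=(\vu_k^\top X\vu_k)\vu_k+\tilde S_kX\vu_k$. Apply AS.\ref{as:lim} to $X=\ve\ve^\top$ and to $X=J\vh\ve^\top+\ve\vh^\top J^\top$ with $\vh\in\R^d$. This shows that $\E_k\xi_k$ and $\E_k[2\xi_k\xi_k^\top+S_k]$ have deterministic limits, with errors $O_*(k^{-\tau})$. Let $\bar\xi$ be the first limit, and let
\[
\Gamma=\lim_k\E_k[2\xi_k\xi_k^\top+S_k]-2\bar\xi\bar\xi^\top .
\]
For $X=J\vh\ve^\top+\ve\vh^\top J^\top-2(\vh^\top\bar\xi)\ve\ve^\top$ we have $\langle X,\cL X\rangle=2\vh^\top\Gamma\vh$. Hence $\Gamma\succ0$.

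Put $\vp_k=\vz_k-b_k\bar\xi$. By \eqref{eq:lin},
\[
\vp_{k+1}-\vp_k=\big[(\vu_k^\top X_k\vu_k)(\xi_k-\bar\xi)+S_k(P_k\xi_k+\vh_k)\big]+O_*(k^{-1/2}).
\]
In particular, $\vp_{k+1}-\vp_k=O_*(k^{-1/4})$. Expand $\vu_k^\top X_k\vu_k=\xi_k^\top P_k\xi_k+2\vh_k^\top\xi_k+\ve^\top X_k\ve$. The conditional mean of the bracket is then $\Gamma\vh_k+O(\|P_k\|)+O_*(k^{-\tau}\|X_k\|)$. Let $\vn_k$ be the bracket minus its conditional mean.

Let $\phi(\vp)=(1+\vp^\top\Gamma^{-1}\vp)^{1/2}$, which has bounded gradient and Hessian, and put $\phi_k=\phi(\vp_k)$. By \eqref{eq:block}, $\vh_k=-P_k\vp_k/b_k-P_k\bar\xi$. Lemma \ref{lem:order} then gives $X_k=O_*(k^{-1/2}\phi_k)$, and so
\[
\vp_{k+1}-\vp_k=-\Gamma P_k\vp_k/b_k+\vn_k+O_*(k^{-1/2}+k^{-1/2-\tau}\phi_k).
\]
With $\eta_k=\nabla\phi(\vp_k)^\top\vn_k$, Taylor's theorem yields
\[
\phi_{k+1}=\phi_k-\frac{\vp_k^\top P_k\vp_k}{b_k\phi_k}+\eta_k+O_*(k^{-1/2}+k^{-1/2-\tau}\phi_k).
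\]
By Lemma \ref{lem:order}, there is a deterministic $\gamma\in(0,1)$ such that $\vp_k^\top P_k\vp_k/b_k\ge2\gamma k^{-1/2}(\phi_k^2-1)$ for large $k$. Hence, for each $\epsilon>0$ and all $k$ beyond a random index $k_1$,
\[
\phi_{k+1}\le(1-\gamma k^{-1/2})\phi_k+k^{\epsilon-1/2}+\eta_k .
\]
Let $\pi_{k,K}=\prod_{j=k+1}^{K-1}(1-\gamma j^{-1/2})\in(0,1]$. Telescoping gives $\sum_{k<K}\pi_{k,K}k^{-1/2}\le1/\gamma$. Therefore
\[
\phi_K\le\phi_{k_1}+K^\epsilon/\gamma+\sum_{k_1\le k<K}\pi_{k,K}\,\eta_k .
\]
Lemma \ref{lem:mart} applies with $\vartheta_k=\|X_k\|$, $a=\frac14$ and $\sigma_K^2\le1/\gamma$. The terms with $k<k_1$ are bounded uniformly in $K$, so the last sum is $O_*(1)$. Thus $\phi_K=O_*(1)$, which gives both claims.
\end{proof}

\textbf{Proof of Theorem \ref{thm:main}:}
\begin{proof}
\emph{Step 1: an equation for the partial sums.} Sum \eqref{eq:lin} over $k<K$. By Lemma \ref{lem:border}, the remainders sum to $O_*(1)$, and $\sum_{k<K}(\bar\cL_k-\cL)X_k=O_*(K^{1/2-\tau})$. Lemma \ref{lem:mart}, applied entrywise with $a=\frac12$ and unit weights, gives $\sum_{k<K}(\cL_k-\bar\cL_k)X_k=O_*(1)$. By \eqref{eq:block} and Lemma \ref{lem:border},
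\begin{equation}\label{eq:BM}
B_K=JM_KJ^\top+O_*(1).
\end{equation}
Hence $JM_KJ^\top=\cL\sum_{k<K}X_k+O_*(K^{1/2-\tau})$. Apply $\cL^{-1}$ and take the weight block. The corresponding diagonal block of $\cL^{-1}$ is the inverse of the Schur complement $\cT$, so
\begin{equation}\label{eq:integral}
M_K=\cT\sum_{k<K}P_k+O_*(K^{1/2-\tau}).
\end{equation}

\emph{Step 2: solving the equation.} Put
\[
\Delta_k=P_k-P_*/\sqrt k,\qquad \Theta_k=M_k-\sqrt k\,P_*^{-1},\qquad Y_k=\sum_{j<k}\Delta_j .
\]
Since $\sum_{j<k}j^{-1/2}=2\sqrt k+O(1)$, equations \eqref{eq:Pstar} and \eqref{eq:integral} give $\cT Y_k=\Theta_k+E_k$ with $E_k=O_*(k^{1/2-\tau})$. We have the identity $\Delta_k=-k^{-1/2}P_k\Theta_kP_*$. By Lemma \ref{lem:order}, for large $k$,
\[
\langle\Theta_k,\Delta_k\rangle=-k^{-1/2}\tr(\Theta_kP_k\Theta_kP_*)\le-\frac ck\|\Theta_k\|_F^2,\qquad\|\Delta_k\|_F\le\frac Ck\|\Theta_k\|_F .
\]
So $V_k=\langle Y_k,\cT Y_k\rangle$ satisfies, for large $k$,
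\begin{align*}
V_{k+1}-V_k&=2\langle\Theta_k+E_k,\Delta_k\rangle+\langle\Delta_k,\cT\Delta_k\rangle\\
&\le-\frac{2c}k\|\Theta_k\|_F^2+\frac Ck\|E_k\|_F\|\Theta_k\|_F+\frac C{k^2}\|\Theta_k\|_F^2\ \le\ \frac Ck\|E_k\|_F^2 .
\end{align*}
Summing gives $V_k=O_*(k^{1-2\tau})$. Hence $Y_k$ and $\Theta_k$ are $O_*(k^{1/2-\tau})$, and $\sqrt k\Delta_k=O_*(k^{-\tau})$. Together with \eqref{eq:BM}, this proves the theorem.
\end{proof}

\textbf{Proof of Corollary \ref{cor:gauss}:}
\begin{proof}
AS.\ref{as:mom}--\ref{as:lim} hold with $\tau=\frac12$. If $X$ has weight block $P$ and off-diagonal block $\vh$, then
\[
\langle X,\cL X\rangle=(\mu\tr P+\ve^\top X\ve)^2+2\mu\tr\big(P(\bar S+\mu I)P\big)+2\vh^\top(\bar S+2\mu I)\vh .
\]
Thus $\cT P=\mu(\bar S+\mu I)P+\mu P(\bar S+\mu I)$, and $P_*=(4\mu(\bar S+\mu I))^{-1/2}$ solves \eqref{eq:Pstar}.
\end{proof}

\section{Efficiency: Proof of Theorem 3}\label{app:eff}

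\begin{proof}
Write $\tilde\theta_k=\theta_k-\theta_*$, $f_k=f(\theta_k)-f(\theta_*)$ and $\Lambda_k=4\mu kP_k^2$. Algorithm \ref{alg} performs the bordered update with
\[
S_k=\int_0^1\nabla^2F(\theta_k+\sigma J^\top\vs_k,\zeta_k)\,d\sigma-\mu I,\qquad 0\preceq S_k\preceq LI .
\]
So AS.\ref{as:mom} holds, and AS.\ref{as:nd} holds by Lemma \ref{lem:nd}(b). By Lemma \ref{lem:order}, the eigenvalues of $\Lambda_k$ eventually lie in a deterministic compact subset of $(0,\infty)$.

Let $\cL$ be the operator in the proof of Corollary \ref{cor:gauss} with $\bar S=G-\mu I$, for which $4\mu P_*^2=G^{-1}$. Since $J^\top\vs_k=J^\top X_k\vu_k$, the matrix $S_k$ differs from $\nabla^2F(\theta_*,\zeta_k)-\mu I$ by at most $L_2(\|\tilde\theta_k\|+\|X_k\|\|\vu_k\|)$ in norm. Therefore
\begin{equation}\label{eq:Lclose}
\|\bar\cL_k-\cL\|\le C(\|\tilde\theta_k\|+\|X_k\|).
\end{equation}

\emph{Step 1: a rate for the iterates.} Put $a_k=\nabla f(\theta_k)^\top\Lambda_k\nabla f(\theta_k)/f_k$, with $a_k=2$ if $f_k=0$. By AS.\ref{as:sc}, $\E_k\|\vg_k\|^2\le C(1+f_k)$, and so
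\[
\E_kf_{k+1}\le(1-a_k/k)f_k+C\|\Lambda_k\|^2(1+f_k)/k^2 .
\]
Let $a\in(0,1)$ be a constant with $a<\liminf a_k$ almost surely. The factor $(1+1/k)^a(1-a_k/k+C\|\Lambda_k\|^2/k^2)$ is eventually at most $1$, and $\sum\|\Lambda_k\|^2k^{a-2}<\infty$. By the Robbins--Siegmund theorem, $k^af_k$ converges. Hence
\begin{equation}\label{eq:rate}
\tilde\theta_k=O(k^{-a/2})\quad\text{almost surely.}
\end{equation}

\emph{Step 2: improving the rate.} Since $\|\nabla f(\theta_k)\|^2\ge2\mu f_k$, the quantity $\liminf a_k$ has a positive deterministic lower bound. So \eqref{eq:rate} holds for some $a>0$. By \eqref{eq:Lclose} and $X_k=O_*(k^{-1/4})$, AS.\ref{as:lim} holds for some $\tau>0$. Theorem \ref{thm:main} and Lemma \ref{lem:border} now give $\Lambda_k\to G^{-1}$ and $X_k=O_*(k^{-1/2})$.

As $\theta_k\to\theta_*$, it follows that $a_k\to2$, so \eqref{eq:rate} holds for every $a<1$. Thus $\tilde\theta_k=O_*(k^{-1/2})$, and AS.\ref{as:lim} holds with $\tau=\frac12$. A second application of Theorem \ref{thm:main} gives $\Lambda_k=G^{-1}+O_*(k^{-1/2})$.

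\emph{Step 3: the expansion.} The iteration can be written as
\[
k\tilde\theta_{k+1}=(k-1)\tilde\theta_k-G^{-1}\nabla F(\theta_*,\zeta_k)+\vr_k,\qquad
\vr_k=\tilde\theta_k-\Lambda_k\vg_k+G^{-1}\nabla F(\theta_*,\zeta_k).
\]
Since $\nabla f(\theta_k)=G\tilde\theta_k+O(\|\tilde\theta_k\|^2)$, we have $\E_k\vr_k=\tilde\theta_k-\Lambda_k\nabla f(\theta_k)=O_*(1/k)$. Also, for large $k$,
\[
\E_k\|\vr_k\|^2\le C\big(\|\tilde\theta_k\|^2+\|\Lambda_k-G^{-1}\|^2\big)=O_*(1/k).
\]
For each $\epsilon>0$, the martingale series $\sum k^{-\epsilon}(\vr_k-\E_k\vr_k)$ has summable conditional variances, and so converges almost surely. By Kronecker's lemma, $\sum_{k\le K}\vr_k=O_*(1)$. Summing the recursion gives \eqref{eq:bahadur}. The last claim follows from the central limit theorem for i.i.d.\ vectors.
\end{proof}

\section{K-BFGS: Proofs of Corollary 2 and Theorems 4 and 5}\label{app:kbfgs}

\textbf{Proof of Corollary \ref{cor:batch}:}
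\begin{proof}
The convergence follows from Lemma \ref{lem:nd}(a) and Theorem \ref{thm:main}. Minimizing over the corner entry in \eqref{eq:T} gives
\[
\langle P,\cT P\rangle=\min_{\vh}\ \Big\{\Var(\xi^\top P\xi+2\vh^\top\xi)+2\,\E(P\xi+\vh)^\top S(P\xi+\vh)\Big\}.
\]
Translating $\vx$ leaves $S$ unchanged and only shifts $\vh$, so we may assume $\E\vx=0$. Put
\[
a=\tr(P\Sigma P\Sigma),\quad V=\Var(\vx^\top P\vx),\quad \vg=\E[(\vx^\top P\vx)\vx],\quad \Gamma=\tfrac{m+1}m\Sigma+\lambda I .
\]
Expanding $\xi=\frac1m\sum\vx_i$ and using independence, we get
\begin{align*}
\Var(\xi^\top P\xi)&=\frac{V+2(m-1)a}{m^3},\\
\E\,\xi^\top PSP\xi&=\frac{V+(m-1)a}{m^2}-\Var(\xi^\top P\xi)+\frac\lambda m\tr(P\Sigma P),
\end{align*}
together with $\E[(\xi^\top P\xi)\xi]=\vg/m^2$, $\E[SP\xi]=\vg/m-\vg/m^2$ and $\E S=\frac{m-1}m\Sigma+\lambda I$. The terms that involve $\vh$ therefore sum to $\frac4m\vh^\top\vg+2\vh^\top\Gamma\vh$. Define the self-adjoint operator $\cT_0$ by $\langle P,\cT_0P\rangle=\frac2m\tr(P\Sigma P(\Sigma+\lambda I))$. Minimizing over $\vh$ gives
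\begin{equation}\label{eq:Tdiff}
\langle P,(\cT-\cT_0)P\rangle=\frac{2m-1}{m^3}(V-2a)-\frac2{m^2}\,\vg^\top\Gamma^{-1}\vg .
\end{equation}
Since $P_0$ commutes with $\Sigma$, we have $2\cT_0P_0=\frac4m\Sigma(\Sigma+\lambda I)P_0=P_0^{-1}$. For Gaussian inputs, $V=2a$ and $\vg=0$, so $\cT=\cT_0$ and $P_*=P_0$.

In general, Bessel's inequality gives $\vg^\top\Sigma^{-1}\vg\le V$, and so
\[
\frac2{m^2}\,\vg^\top\Gamma^{-1}\vg\le\frac{2V}{m(m+1)}\le\frac{2m-1}{m^3}V .
\]
The right side of \eqref{eq:Tdiff} thus lies between $-\frac{2m-1}{m^2}\cdot\frac{2a}m$ and $\frac\chi m\cdot\frac{2a}m$. Since $\frac{2a}m\le\langle P,\cT_0P\rangle$, we get $\cT\succeq\frac14\cT_0$ and $-\frac\chi m\cT_0\preceq\cT-\cT_0\preceq\frac\chi m\cT_0$.

Let $\Delta=P_*-P_0$ and $\|P\|_0^2=\langle P,\cT_0P\rangle$. Convexity of $-\log\det$ gives $2\langle\Delta,\cT P_*-\cT_0P_0\rangle=\langle\Delta,P_*^{-1}-P_0^{-1}\rangle\le0$. Hence
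\[
\tfrac14\|\Delta\|_0^2\le\langle\Delta,\cT\Delta\rangle\le\langle\Delta,(\cT_0-\cT)P_0\rangle\le\tfrac\chi m\|\Delta\|_0\|P_0\|_0 ,
\]
where $\|P_0\|_0^2=d/2$. Finally, work in an eigenbasis of $\Sigma$, with eigenvalues $\sigma_i$. The arithmetic-geometric mean inequality gives
\[
\|\Delta\|_0^2=\frac1m\sum_{i,j}\Delta_{ij}^2\big[\sigma_i(\sigma_j+\lambda)+\sigma_j(\sigma_i+\lambda)\big]\ge\frac12\|P_0^{-1/2}\Delta P_0^{-1/2}\|_F^2 .\qedhere
\]
\end{proof}

\textbf{Proof of Theorem \ref{thm:dnn}:}
\begin{proof}
By Lemma \ref{lem:nd}(a), Lemma \ref{lem:order} applies to each $H_a^l$.

(a) Let $\mathbf H_k=\diag_l(H_a^l(k)\otimes H_g^l(k))$. For large $k$, $ck^{-1/2}I\preceq\mathbf H_k\preceq CI$. Put $f_k=f(\theta_k)-\inf f$. Smoothness gives $\|\nabla f(\theta_k)\|^2\le Cf_k$ and
\[
\E_kf_{k+1}\le f_k-\alpha_k\lambda_{\min}(\mathbf H_k)\|\nabla f(\theta_k)\|^2+C\alpha_k^2\|\mathbf H_k\|^2(1+f_k).
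\]
By the Robbins--Siegmund theorem, $\sum\alpha_kk^{-1/2}\|\nabla f(\theta_k)\|^2<\infty$ almost surely, which proves (a).

(b) Fix a layer and write $H_k=H_a^l(k)$. Since $H_kJ=X_kJ$, step $k$ changes the weights $W_lJ$ by at most $C\alpha_k\|X_k\|$. It suffices to show that $\Xi:=\sum\alpha_k\|X_k\|$ is finite.

Here $R_k$ is bounded, and $D_k\ge0$ is almost surely bounded. By \eqref{eq:Dstep}, the sums $\sum_{2^j\le k<2^{j+1}}\delta_k$ are almost surely bounded in $j$. By the Cauchy--Schwarz inequality, $\sum_k\alpha_k\sqrt{\delta_k}$ is at most a finite random multiple of $\sum_j2^{j/2}\alpha_{2^j}$. This series converges by Cauchy's condensation test.

A series of bounded nonnegative adapted terms converges almost surely if and only if the series of their conditional means does. This is L\'evy's extension of the Borel--Cantelli lemma \cite{hall1980}. Therefore $\sum\alpha_k\E_k\min\{1,\sqrt{\delta_k}\}<\infty$. By \eqref{eq:small}, $\sum\alpha_k\min\{1,\|X_k\|_F\}<\infty$. Since $X_k\to0$, we get $\Xi<\infty$.

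For the example, take a linear neuron with weight $w$ and bias $w_0$, an input $x$ uniform on $\{-1,1\}$, the loss $\log\cosh((w-w_*)x+w_0)$, and $H_g=1$. Then AS.\ref{as:dnn} holds, and the stochastic gradient has norm at most $\sqrt2$. The weight $w$ therefore stays within $\sqrt2\,\Xi$ of its initial value. The matrices $H_k$ depend only on the inputs, so $\Xi$ does not depend on $w_*$. If $|w_*|$ is large enough, then with probability at least $0.99$ we have $|w-w_*|\ge1$ at every iteration. On this event,
\[
\|\nabla f\|^2=\tfrac12\tanh^2(w-w_*+w_0)+\tfrac12\tanh^2(w-w_*-w_0)\ge\tfrac12\tanh^2(1).\qedhere
\]
\end{proof}

\textbf{Proof of Theorem \ref{thm:impl}:}
\begin{proof}
Let $(U,j)=(U_0,1)$ in case (a) and $(U,j)=(U_1,2)$ in case (b). In both cases $0\prec U\preceq U_0$. Put
\[
A_k=\hat A_k+\lambda I,\qquad \epsilon_k=\|\hat A_k-\bar A\|_F,\qquad \Psi_k=\tr(UB_k)-\log\det(UB_k)\ge0 .
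\]

\emph{Step 1: the residual of $U$.} We claim that $\|A_kU\vu_k-\vu_k\|\le C\epsilon_k^j$. In case (a), this follows from $A_kU_0-I=(\hat A_k-\bar A)U_0$. In case (b), write $\hat\Sigma=\frac1m\sum\vx_i\vx_i^\top$. Direct multiplication gives
\[
A_kU_1\vu_k-\vu_k=\frac\lambda{1+\lambda}\begin{pmatrix}\hat\Sigma-\Sigma\\ \xi_k^\top\end{pmatrix}(\Sigma+\lambda I)^{-1}\xi_k .
\]
Both $\hat\Sigma-\Sigma$ and $\xi_k$ are blocks of $\hat A_k-\bar A$, which proves the claim.

\emph{Step 2: one update.} We show that
\begin{equation}\label{eq:oracle}
c\min\{1,\|(H_k-U)\vu_k\|^2\}\le\Psi_k-\Psi_{k+1}+C\epsilon_k^{2j}.
\end{equation}
The update and $\Psi$ are invariant under linear changes of coordinates and under rescaling of $\vu_k$. We may therefore assume $A_k=I$ and $\|\vu\|=1$. Since $\lambda I\preceq A_k\preceq CI$ and $1\le\|\vu_k\|\le C$ in the original coordinates, this changes norms by bounded factors.

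Let $\nu=\vu^\top U\vu$, $\varrho=\|U\vu-\vu\|$ and $\hat\vs=\vs/\|\vs\|$. Let $\vartheta\in[0,\pi/2)$ be the angle between $\vs$ and $\vu$. Now $\vy=\vs$ and $q=\|\vs\|\cos\vartheta$, so
\begin{align}
\Psi_{k+1}-\Psi_k&=\hat\vs^\top U\hat\vs-\frac\nu q-\log\frac{\|\vs\|^2}q\nonumber\\
&=\hat\vs^\top(U-I)\hat\vs-\log\nu-\omega(\nu/q)+\log\cos^2\vartheta .\label{eq:Psi}
\end{align}
This is always at most $\|U\|-\log\nu\le C$. So \eqref{eq:oracle} holds whenever $\epsilon_k$ exceeds a fixed $\epsilon_0>0$.

If $\epsilon_k\le\epsilon_0$ and $\epsilon_0$ is small enough, then $U\preceq\frac54I$ in the new coordinates, and $|\nu-1|\le\varrho\le\frac12$. Splitting $\hat\vs$ along $\vu$ and its orthogonal complement gives
\[
\hat\vs^\top(U-I)\hat\vs\le\nu-1+3\varrho\sin\vartheta+\tfrac14\sin^2\vartheta\le\nu-1+9\varrho^2+\tfrac12\sin^2\vartheta .
\]
Since $\omega(\nu)\le\varrho^2$ and $\log\cos^2\vartheta\le-\sin^2\vartheta$, equation \eqref{eq:Psi} yields
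\[
\Psi_{k+1}-\Psi_k\le10\varrho^2-\big[\tfrac12\sin^2\vartheta+\omega(\nu/q)\big].
\]
If $\sin^2\vartheta>\frac12$ or $\nu/q\notin[\frac12,2]$, the bracket is at least a positive constant. Otherwise it is at least a constant times $(q-\nu)^2+q^2\tan^2\vartheta=\|\vs-\nu\vu\|^2$. As $\|U\vu-\nu\vu\|\le\varrho\le C\epsilon_k^j$, we obtain \eqref{eq:oracle}.

\emph{Step 3: taking expectations.} Return to the original coordinates. Let $Y=H_k-U$, which is independent of the $k$th batch. Then
\[
\E_k\|Y\vu_k\|^2=\|Y\E\va\|^2+\tfrac1m\tr(YJ\Sigma J^\top Y)\ge\tfrac1m\tr(Y\bar AY)\ge\tfrac cm\|Y\|_F^2 .
\]
Since $\E\|\xi_k-\E\vx\|^4\le C/m^2$, we also have
\[
\E_k\|Y\vu_k\|^4\le8\|Y\E\va\|^4+C\|YJ\|^4/m^2\le C\big(\E_k\|Y\vu_k\|^2\big)^2 .
\]
By the Paley--Zygmund inequality, $\E_k\min\{1,\|Y\vu_k\|^2\}\ge\frac cm\min\{1,\|Y\|_F^2\}$. Summing \eqref{eq:oracle} over $k\le K$ gives
\[
\mathcal E_K(U)\le Cm\Big(\frac{\Psi_1}K+\max_k\E\,\epsilon_k^{2j}\Big).
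\]
The batches are independent, so $\E\epsilon_k^2\le\frac Cm(1-\beta)^2\sum_{i\ge0}\beta^{2i}\le C(1-\beta)/m$. For $\beta=0$ we have $\E\epsilon_k^4\le C/m^2$. These two bounds give (a) and (b).
\end{proof}

\end{document}
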